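# THE WORST CASE OF HIGH-ORDER PROXIMAL-POINT METHODS WITH SEGMENT SEARCH IS TWO-DIMENSIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's $p$th-order proximal-point methods with segment search decrease the residual $\delta_k$ of a convex function as $O(k^{-(3p+1)/2})$. For $p\ge2$, we determine, up to constant factors, how far this guarantee can be improved. In every dimension, the series $\sum_k(k^p\delta_k)^{2/(p+1)}$ converges. Conversely, every nonincreasing sequence with this property is, up to a factor, a lower bound for the residuals on a single convex function of two variables with bounded $(p+1)$th derivative. This bound holds for a disc of starting points and for every admissible choice of the inexact proximal points. In dimension one, the rate is $O(k^{-2p})$. The planar examples also attain the known bounds for the norm of the gradient and for the total cost of the auxiliary bisection. In particular, the second-order implementation of the third-order method needs $\Theta(\epsilon^{-1/5}\ln\frac1\epsilon)$ Hessians in the worst case, already in the plane. On our examples, the methods converge at the same rate as the basic proximal-point scheme.

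**Key words.** convex optimization, proximal-point operator, segment search, tensor methods, worst-case examples

**AMS subject classification.** 90C25

## 1. Introduction

**Motivation.** In [14], Nesterov accelerated the $p$th-order proximal-point method by a *segment search*. His scheme keeps two points $x_k$ and $v_k$, and it takes the best point of the segment $[x_k,v_k]$ as the next proximal center. For any differentiable convex function, the residual decreases as $O(k^{-(3p+1)/2})$, and the smallest norm of the gradient as $O(k^{-3p/2})$. The inexact version replaces the search by a bisection and finds an $\epsilon$-solution after

$$O\big(\epsilon^{-2/(3p+1)}\ln\tfrac1\epsilon\big)\tag{1.1}$$

approximate proximal steps. For $p=3$ and functions with bounded fourth derivative, each of these steps needs only one Hessian and some gradients.

The exponent $\frac{3p+1}2$, which for $p=2$ goes back to Monteiro and Svaiter [13], is the best possible in a dimension-free estimate. This is known for deterministic and randomized tensor methods [2, 8, 9], and for zero-respecting methods with a proximal oracle [1]. Other schemes avoid the logarithm in (1.1) [5, 8, 11]. However, the hard functions in these lower bounds depend on the number of iterations, and their dimension grows with it. They do not tell us how the methods of [14] behave on a fixed problem, or once $k$ exceeds the dimension.

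There are reasons to expect a better rate in this situation. The coefficients of these methods grow automatically when the gradients become small, and on the line this does give the rate $O(k^{-2p})$. In the plane, cutting-plane schemes converge linearly, so no oracle argument can exclude a similar improvement.

In this paper, we show that there is no such improvement. For $p\ge2$, we prove the following facts about the exact and the inexact methods of [14].

- In any dimension, the residuals satisfy $\sum_k(k^p\delta_k)^{2/(p+1)}<\infty$. Up to a constant factor, every nonincreasing sequence with this property is a lower bound for the residuals on one smooth function of two variables. For instance, if $p=3$, then the lower bound $\delta_k\ge c\,k^{-5}\ln^{-t}(k+1)$ is possible if and only if $t>2$.
- The same description holds for the smallest norms $g_k^*$ of the gradients, with the series $\sum_kk^2(g_k^*)^{2/p}$.
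- The bound (1.1) is attained in the plane, including its logarithm.
- On some smooth functions proportional to $\|x-x^*\|^q$ near the solution, with $2p+1\le q<3p+1$, the methods have the rate of the basic, nonaccelerated scheme.

These lower bounds hold for a disc of starting points and for *all* acceptable approximations of the proximal points. Hence no choice of the lower-level method can improve them. For the exact search, we also show that the asymptotic lower bound for the residuals persists under any deterministic choice of the coefficients, provided that they obey the usual growth restriction. All our lower bounds concern methods with segment search and without restarts. They are not bounds for arbitrary algorithms.

The examples have a simple geometry. Near the minimizer, the function is rotationally symmetric, so the search selects the point of the segment closest to $x^*$. An initial linear slope sends $v_k$ far beyond $x^*$, slightly off center. After that, the gradients are orthogonal to the segment. They turn it around $x^*$ but hardly shorten it, and essentially all progress comes from the proximal steps themselves.

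Low-dimensional worst cases are known for other methods. Examples include the optimized gradient method [10], and the gradient and Newton methods on nonconvex problems [6]. Planar counterexamples for exact line search are given in [4]. The closest construction known to us is in [12], where an exterior convex perturbation puts a first-order plane-search rule on a slow orbit of a quadratic function in $\mathbb R^3$. Our initial slope plays a similar role. Our upper bounds use the idea of summing weighted residuals, which comes from the $o(k^{-2})$ estimates for fast gradient methods [3, 7]; see [16] for the limits of those estimates. We are not aware of an earlier example in fixed dimension attaining the exponent $\frac{3p+1}2$ for $p\ge2$.

**Contents.** In section 2, we describe both methods in a common form and prove the upper bounds. In section 3, we introduce the radial functions and analyze the exact search with general coefficients. Section 4 contains the main lower bound, which allows inexact steps. In section 5, we treat the cost of the bisection and the loss of acceleration. Two lemmas on numerical sequences are proved in the appendix (section 6).

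**Notation and generalities.** We work in $\mathbb R^n$ with the standard Euclidean norm and denote the coordinates of $x$ by $x^{(1)},x^{(2)},\dots$. The order $p\ge2$ is an integer. The function $f$ is convex and differentiable, with a minimizer $x^*$ and minimal value $f^*$. We put

$$\delta_k=f(x_k)-f^*,\qquad R_0=\|x_0-x^*\|,\qquad D_*=\sup\{\|x-x^*\|: f(x)\le f(x_0)\},$$

and $M_{p+1}(f)=\sup_x\|D^{p+1}f(x)\|$. Also, $t^\pm=\max\{\pm t,0\}$.

We write $X\lesssim Y$ or $X=O(Y)$ for a bound with a constant factor depending only on $p$, unless stated otherwise. The notation $X\asymp Y$ means $X\lesssim Y\lesssim X$. In proofs, $c$ and $C$ denote positive constants of this kind. Our examples depend on a parameter $\kappa>0$, always assumed small enough, and in their analysis $o(1)$ denotes a quantity tending to zero uniformly as $\kappa\to0$.

The methods use the regularization $\frac H{p+1}\|\cdot\|^{p+1}$. If $\{x_k\}$ is a run for $f$ with parameter $1$, then $\{tx_k\}$ is a run with parameter $H$ for the function

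$$x\mapsto Ht^{p+1}f(x/t),\qquad t>0.\tag{1.2}$$

Therefore, we take $H=1$ in all definitions and proofs.

## 2. Upper bounds for the segment search

For a tolerance $\beta\in[0,\frac3{3p+2}]$, the set of *acceptable points* for a center $y$ is

$$\mathcal A(y)=\big\{T:\ \big\|\nabla f(T)+\|T-y\|^{p-1}(T-y)\big\|\le\beta\|\nabla f(T)\|\big\}.$$

By Lemma 3.1 in [14], every $T\in\mathcal A(y)$ satisfies

$$\|T-y\|\le2\|\nabla f(T)\|^{\frac1p},\qquad\langle\nabla f(T),y-T\rangle\ge(1-\beta)^{\frac1p}\|\nabla f(T)\|^{\frac{p+1}p}.\tag{2.1}$$

Both methods of [14] have the following form.

> **Proximal-Point Method with Segment Search** (2.2)
>
> **Initialization.** Set $v_0=x_0$ and $A_0=0$.
>
> **Iteration $k\ge0$.** Let $u_k=v_k-x_k$.
>
> 1. Choose $0\le\tau_1\le\tau_2\le1$, points $T_m\in\mathcal A(y_m)$ with $y_m=x_k+\tau_mu_k$, and weights $\alpha_1,\alpha_2\ge0$ with sum one. For
> $$s_k=\sum_m\alpha_m\nabla f(T_m),\qquad g_k=\Big[\sum_m\alpha_m\|\nabla f(T_m)\|^{\frac{p+1}p}\Big]^{\frac p{p+1}},$$
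> one of the following must hold:
>    - (L) $\tau_1=\tau_2=0$, $T_1=T_2$, and $\langle s_k,u_k\rangle\ge0$;
>    - (R) $\tau_1=\tau_2=1$, $T_1=T_2$, and $\langle s_k,u_k\rangle\le0$;
>    - (I) $u_k\ne0$, $\langle s_k,u_k\rangle=0$, and $\alpha_1(\tau_2-\tau_1)|\langle\nabla f(T_1),u_k\rangle|\le\frac12(1-\beta)^{\frac1p}g_k^{\frac{p+1}p}$.
> 2. Find $a_{k+1}>0$ and $A_{k+1}=A_k+a_{k+1}$ from $a_{k+1}^2=\sigma A_{k+1}g_k^{\frac{1-p}p}$.
> 3. Set $x_{k+1}=\sum_m\alpha_mT_m$ and $v_{k+1}=v_k-a_{k+1}s_k$.

The *exact method* [14, (2.7)] has $\beta=0$, $\sigma=1$, $T_1=T_2$, and $\tau_1=\tau_2$. The pair $(T_1,\tau_1)$ solves

$$\min_{x\in\mathbb R^n,\ \tau\in[0,1]}\Big\{f(x)+\tfrac1{p+1}\|x-x_k-\tau u_k\|^{p+1}\Big\}.\tag{2.3}$$

The *inexact method* [14, (3.6)] has $\sigma=\frac12(1-\beta)^{1/p}$. It tries (L), then (R). If both fail, it looks for (I) by bisection [14, (4.1)]. Starting from $[\tau_1,\tau_2]=[0,1]$, it computes an acceptable point $T$ for the midpoint. The midpoint replaces $\tau_1$ if $\langle\nabla f(T),u_k\rangle\le0$, and $\tau_2$ otherwise. The weights are determined by $\langle s_k,u_k\rangle=0$.

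If $g_k=0$, then $x_{k+1}$ is optimal. In this section, we consider only completed iterations with $g_k>0$. Since $\sigma\asymp1$, step 2 gives

$$A_{k+1}^{1/2}-A_k^{1/2}\asymp g_k^{\frac{1-p}{2p}},\qquad a_{k+1}\asymp A_{k+1}^{1/2}\,g_k^{\frac{1-p}{2p}}.\tag{2.4}$$

By Jensen's inequality and (2.1),

$$\|s_k\|\le g_k,\qquad\sum_m\alpha_m\|T_m-y_m\|\le2g_k^{1/p}.\tag{2.5}$$

**LEMMA 2.1.** *Let $\Lambda_k=\sigma g_k^{(p+1)/p}$. For both methods and all $z\in[x_k,v_k]$,*

$$\sum_m\alpha_m\langle\nabla f(T_m),z-T_m\rangle\ge\Lambda_k,\qquad f(z)\ge f(x_{k+1})+\Lambda_k.\tag{2.6}$$

*Proof.* We follow Lemma 3.3 in [14]. For $z=x_k+\tau u_k$, inequality (2.1) bounds the sum from below by

$$(1-\beta)^{\frac1p}g_k^{\frac{p+1}p}+\sum_m\alpha_m(\tau-\tau_m)\langle\nabla f(T_m),u_k\rangle.$$

The last sum is nonnegative in cases (L) and (R). In case (I), it equals $\alpha_1(\tau_2-\tau_1)\langle\nabla f(T_1),u_k\rangle$. This is zero for the exact method and is bounded by the test in (I) for the inexact one. The second inequality follows from the first by convexity. $\square$

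Denote $g_k^*=\min_{0\le i\le k}g_i$.

**THEOREM 2.2.** *For both methods, in any dimension,*

$$\sum_{k\ge1}\Big(\frac{k^p\delta_k}H\Big)^{\frac2{p+1}}\lesssim R_0^2,\qquad\sum_{k\ge1}k^2\Big(\frac{g_k^*}H\Big)^{\frac2p}\lesssim R_0^2.\tag{2.7}$$

*Proof.* Let $E_k=A_k\delta_k+\frac12\|v_k-x^*\|^2$. By (2.6) and convexity,

$$\langle s_k,v_k-x^*\rangle\ge\Lambda_k+\delta_{k+1},\qquad\Lambda_k\le\delta_k-\delta_{k+1}.$$

Also, $a_{k+1}^2\|s_k\|^2\le A_{k+1}\Lambda_k$. Hence

$$E_{k+1}-E_k\le-A_k(\delta_k-\delta_{k+1})-a_{k+1}\Lambda_k+\tfrac12A_{k+1}\Lambda_k\le-\tfrac12A_k(\delta_k-\delta_{k+1}).$$

Summing by parts, we get

$$2A_k\delta_k\le R_0^2,\qquad\sum_{k\ge1}a_k\delta_k\le R_0^2.\tag{2.8}$$

For $N=1,2,4,\dots$, define

$$w_N=N^{\frac{3p+1}{p+1}}\delta_N^{\frac2{p+1}},\qquad t_N=\sum_{k=N+1}^{2N}a_k\delta_k.$$

Since $\sum_{k=N}^{2N-1}\Lambda_k\le\delta_N$, at least half of these indices satisfy $\Lambda_k\le2\delta_N/N$. By (2.4),

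$$t_N\ge\delta_{2N}\big(A_{2N}^{1/2}-A_N^{1/2}\big)^2\gtrsim\delta_{2N}N^2(N/\delta_N)^{\frac{p-1}{p+1}}.$$

This means that $w_{2N}^{(p+1)/2}\lesssim t_Nw_N^{(p-1)/2}$. Young's inequality gives $w_{2N}\le\frac12w_N+Ct_N$. By Theorems 2.1 and 3.7 in [14], $\delta_1\lesssim R_0^{p+1}$, that is, $w_1\lesssim R_0^2$. Together with (2.8), this yields $\sum_Nw_N\lesssim R_0^2$.

The terms of the first series in (2.7) with $N\le k<2N$ sum to $O(w_N)$. For $2N-1\le k\le4N-2$, we have $(g_k^*)^{(p+1)/p}\lesssim\delta_N/N$. So these terms of the second series also sum to $O(w_N)$. $\square$

In particular, $k^{(3p+1)/2}\delta_k\to0$ on every fixed problem. On the line, much more is true.

**THEOREM 2.3.** *If $n=1$, then both methods satisfy $\delta_k\lesssim HR_0^{p+1}k^{-2p}$ for $k\ge2$.*

*Proof.* Assume that $x_0$ is to the left of the solution set. By (2.6), the segments $[x_i,v_i]$ with $i<k$ contain no minimizer. If a center $y$ is to the left of the solution set, then (2.1) forces $f'(T)<0$ for all $T\in\mathcal A(y)$. By induction, all these segments are on the left, and case (I) does not occur.

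Thus the values $g_i=|f'(x_{i+1})|$ do not increase, and $A_ig_{i-1}\le v_i-x_0\le R_0$ for $1\le i<k$. By concavity and (2.4),

$$A_i^{\frac1{2p}}-A_{i-1}^{\frac1{2p}}\ge\tfrac1{2p}\,a_iA_i^{\frac1{2p}-1}\gtrsim R_0^{\frac{1-p}{2p}}.$$

Therefore, $A_{k-1}\gtrsim k^{2p}R_0^{1-p}$. The claim follows from (2.8), since $\delta_k\le\delta_{k-1}$. $\square$

## 3. Radial functions and exact search

We describe a radial function by the length $r(\rho)$ of the proximal step that ends at distance $\rho$ from the origin. A positive nondecreasing function $r\in C^\infty(0,\infty)$ is called a *profile* if it has the following two properties, with constants independent of $\kappa$. First,

$$r(\rho)\lesssim\kappa^{11},\qquad\rho^l|r^{(l)}(\rho)|\lesssim r(\rho),\qquad l=1,\dots,p.\tag{3.1}$$

Second, there is a nonincreasing function $\mu$ on $(0,4\kappa^4]$ such that, on this interval,

$$r(\rho)\asymp\frac{\rho^2}{\mu(\rho)},\qquad\mu(\rho)\gtrsim\kappa^{-3},\qquad\int_0^{4\kappa^4}\mu\lesssim\kappa.\tag{3.2}$$

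Since $\rho\mu(\rho)\le\int_0^\rho\mu$, these conditions imply

$$r(\rho)\lesssim\kappa^7\rho\ \text{ and }\ r(2\rho)\lesssim r(\rho)\ \text{ for }\rho>0,\qquad\rho^3\lesssim\kappa\,r(\rho)\ \text{ for }\rho\le4\kappa^4.\tag{3.3}$$

Define

$$\varphi(\rho)=\int_0^\rho r(t)^p\,dt,\qquad\Phi(x)=\varphi(\|x\|),\quad x\in\mathbb R^2.$$

The function $\Phi$ is convex, its only minimizer is the origin, and $\varphi(\rho)\asymp\rho\,r(\rho)^p$. By (3.1) and the chain rule,

$$\|D^l\Phi(x)\|\lesssim r(\|x\|)^p\|x\|^{1-l},\qquad1\le l\le p+1.$$

These bounds tend to zero at the origin by (3.2). Hence $\Phi\in C^{p+1}$ and $M_{p+1}(\Phi)\lesssim\kappa^{7p}$.

For positive numbers $d_k$, we always write $r_k=r(d_k)$. The next two lemmas are proved in section 6.

**LEMMA 3.1.** *Let $2\kappa^4\ge d_j>\dots>d_k>0$, and let $d_i-d_{i+1}\gtrsim r_i$ for $j\le i<k$. Then*

$$k-j+1\lesssim\frac{d_k}{r_k},\qquad\sum_{i=j}^kr_i\lesssim\kappa^4,\qquad\sum_{i=j}^kd_i^2\lesssim\kappa.\tag{3.4}$$

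*If, moreover, $d_i-d_{i+1}\lesssim r_i$ and $d_j>2d_k$, then the number of indices $i\in[j,k]$ with $d_i\le2d_k$ is $\gtrsim d_k/r_k$.*

Consider nonincreasing sequences of nonnegative numbers such that

$$\sum_{k\ge1}(k^p\varepsilon_k)^{\frac2{p+1}}\le1,\qquad\sum_{k\ge1}k^2\gamma_k^{\frac2p}\le1.\tag{3.5}$$

**LEMMA 3.2.** *For any such sequences, there is a profile with the following property. Let $j\ge1$, and let positive numbers $\{d_k\}_{k\ge j}$ satisfy $\frac12\kappa^4\le d_j\le2\kappa^4$ and $d_k-d_{k+1}\asymp r_k$. Then*

$$d_kr_k^p\gtrsim\kappa^{11p+4}\varepsilon_k,\qquad r_k^p\gtrsim\kappa^{11p}\gamma_k,\qquad k\ge j.\tag{3.6}$$

The relation $d_k-d_{k+1}\asymp r_k$ describes the basic proximal-point method on $\Phi$. Thus, we have to show that the segment search gains at most a constant factor over it. We start with the exact search. Here the argument is short and does not depend on the formula for the coefficients.

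**THEOREM 3.3.** *In the exact method, replace step 2 by any deterministic rule that chooses $a_{k+1}\ge0$ from the data $\{x_i,f(x_i),\nabla f(x_i)\}_{i\le k+1}$ and satisfies*

$$a_{k+1}^2\le C_0A_{k+1}g_k^{\frac{1-p}p},\qquad A_{k+1}=A_k+a_{k+1},\tag{3.7}$$

*for some constant $C_0$. Then, for any $x_0\in\mathbb R^2$ and any $\{\varepsilon_k\}$ as in (3.5), there are a differentiable convex function on $\mathbb R^2$ with a unique minimizer and a number $c_0>0$ such that $\delta_k\ge c_0\varepsilon_k$ for all $k\ge1$.*

*Proof.* In this proof, constants may depend on $C_0$. Choose coordinates with $x_0=(-1,0)$, and run the method on $f_0(x)=\|x\|^{3p+1}$. The points stay on the first axis. As long as $v_k^{(1)}\le x_k^{(1)}$, the search chooses the center $x_k$, and $\|x_k\|-\|x_{k+1}\|\asymp\|x_{k+1}\|^3$. If this lasts forever, then $\|x_k\|\gtrsim k^{-1/2}$. In this case, $\delta_k\gtrsim k^{-(3p+1)/2}\gtrsim\varepsilon_k$, and we are done.

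Otherwise, let $j$ be the first index with $v_j^{(1)}>x_j^{(1)}$. Fix an interior point $w$ of $[x_j,v_j]$ with $w^{(1)}<0$, and put

$$\ell=\|v_j-w\|,\qquad\bar f=\tfrac12\big(f_0(x_j)+f_0(w)\big).$$

Let $S(a,b)\ge\max\{a,b\}$ be a smooth convex function, nondecreasing in both arguments, that equals the maximum when $|a-b|\ge\frac14(f_0(x_j)-f_0(w))$. With the profile of Lemma 3.2 for $\gamma_k\equiv0$, define

$$f(x)=S\big(f_0(x),\ \bar f+\Phi(x-x^*)\big),\qquad x^*=w+(0,\kappa^4).$$

For small $\kappa$, this convex function coincides with $f_0$ near $x_0,\dots,x_j$. Hence the first $j$ iterations do not change, and $A_j$ and $\ell$ do not depend on $\kappa$. Move the origin to $x^*$. Then $f\ge\bar f+\Phi$, with equality for $\|x\|\le2\kappa^4$.

For $k\ge j$, let $z_k=d_k\nu_k$, with $\|\nu_k\|=1$, be the point of $[x_k,v_k]$ closest to the origin. Thus $d_j=\kappa^4$. We prove by induction that $\|v_k\|\ge\ell/2$ and $d_k-d_{k+1}\asymp r_k$.

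The unique solution of (2.3) has center $z_k$. The point $x_{k+1}$ is a positive multiple of $\nu_k$, and

$$d_k-\|x_{k+1}\|=r(\|x_{k+1}\|)\asymp r_k,\qquad v_{k+1}=v_k-b_k\nu_k,\qquad b_k=a_{k+1}g_k.$$

In particular, $d_k-d_{k+1}\gtrsim r_k$. By (3.7), $A_{i+1}^{1/2}-A_i^{1/2}\lesssim r_i^{(1-p)/2}\le r_k^{(1-p)/2}$ for $j\le i\le k$. Therefore, by (3.4), for small $\kappa$,

$$b_k\lesssim A_j^{1/2}r_k^{\frac{p+1}2}+(k-j+1)r_k\lesssim d_k.$$

Denote $h_i=\langle v_i,\nu_i\rangle\ge d_i$. Then

$$\|v_{i+1}\|^2=\|v_i\|^2-h_i^2+(h_i-b_i)^2.$$

If $z_i$ is interior to the segment, as it is for $i=j$, then $h_i=d_i$. Otherwise, $z_i=x_i$. In that case $\nu_i=\nu_{i-1}$ and $h_i=h_{i-1}-b_{i-1}$, so $-h_i^2$ cancels the positive term of the previous step. Hence

$$\|v_{k+1}\|^2\ge\ell^2-\sum_{i=j}^kd_i^2\ge\ell^2/4.$$

Finally, $\langle x_{k+1},u_{k+1}\rangle=\|x_{k+1}\|(h_k-b_k-\|x_{k+1}\|)\ge-b_k\|x_{k+1}\|$. Consequently,

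$$d_{k+1}^2\ge\|x_{k+1}\|^2\big(1-b_k^2/\|u_{k+1}\|^2\big).$$

By (3.3), this gives $\|x_{k+1}\|-d_{k+1}\lesssim d_k^3/\ell^2=o(r_k)$, which completes the induction.

For $k\ge j$, we now have $\delta_k\ge\varphi(\|x_{k+1}\|)\gtrsim d_kr_k^p$, and (3.6) applies. The indices $k<j$ are covered by monotonicity of $\delta_k$. $\square$

## 4. Inexact proximal steps

Theorem 3.3 gives no control of $c_0$ or of the derivatives of $f$. For the two methods of section 2, we now obtain uniform constants and allow arbitrary acceptable points.

Fix a convex function $\theta\in C^\infty(\mathbb R)$ with $\theta=0$ on $[-\frac12,\infty)$ and $\theta'=-1$ on $(-\infty,-\frac34]$. For any profile, define

$$f(x)=\Phi(x)+G\,\theta(x^{(1)}),\qquad G=\kappa^{5p},\qquad x\in\mathbb R^2.\tag{4.1}$$

Its only minimizer is $x^*=0$, with $f^*=0$, and

$$M_{p+1}(f)\lesssim\kappa^{5p},\qquad\|\nabla f(x)\|^{1/p}\lesssim\kappa^5\min\{1,\|x\|\}.\tag{4.2}$$

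By (2.1), we have $\|T\|=(1+o(1))\|y\|$ for all $T\in\mathcal A(y)$. Hence, on a segment that avoids the origin, the gradients at acceptable points are bounded and separated from zero. So the bisection on such a segment is finite.

The second term in (4.1) serves only to put the segment in the right position.

**LEMMA 4.1.** *For each of the two methods, there are an index $j\asymp\kappa^{-5}$ and a point $\bar x$ with $\|\bar x\|\asymp\kappa^{-5}$ such that every run with $\|x_0-\bar x\|\le\kappa^5$ satisfies*

$$x_j=(-1,\kappa^4)+O(\kappa^5),\qquad v_j=(1,\kappa^4)+O(\kappa^5),\qquad A_j\lesssim\kappa^{-5(p+1)}.\tag{4.3}$$

*Proof.* Let $\hat a_k$ and $\hat A_k$ be generated by step 2 with $g_k\equiv G$. Then $G\hat a_1\asymp\kappa^5$, and the numbers $G\hat a_k=(\sigma G^{(p+1)/p}\hat A_k)^{1/2}$ have increments $\asymp\kappa^5$. Let $j$ be the first index with $G\hat a_j\ge2$. Then

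$$j\asymp\kappa^{-5},\qquad G\hat a_j=2+O(\kappa^5),\qquad G\hat A_j\asymp\kappa^{-5}.$$

Put $\bar x=(1-G\hat A_j,\kappa^4)$ and $e=(1,0)$.

We show by induction that the segments $[x_k,v_k]$ with $k<j$ lie in the half-plane $x^{(1)}\le-0.9$. Assume this up to some index $k$. All acceptable points computed so far are within $O(\kappa^5)$ of their centers. Since $\|\nabla\Phi\|/G\lesssim\kappa^{6p}\le\kappa^{12}$, their gradients equal $-G(e+O(\kappa^{12}))$.

The value $A_{k+1}$ is an increasing function of the numbers $g_i^{(1-p)/p}$, homogeneous of degree one. Hence $A_{k+1}/\hat A_{k+1}$ and $a_{k+1}/\hat a_{k+1}$ are $1+O(\kappa^{12})$, and

$$v_{k+1}=x_0+G\hat A_{k+1}e+O(\kappa^7).\tag{4.4}$$

Each $x_{i+1}$ with $i\le k$ is within $O(\kappa^5)$ of $[x_i,v_i]$. Therefore,

$$|u_k^{(2)}|\lesssim(k+1)\kappa^5\lesssim1,\qquad u_{i+1}^{(1)}\ge\min\{u_i^{(1)},0\}+\big(c(i+1)-C\big)\kappa^5.$$

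So there is $k_0\lesssim1$ such that $u_k^{(1)}\ge\kappa^5$ if $k\ge k_0$. For such $k$, we have $\langle s_k,u_k\rangle<0$. Thus case (R) holds, and $x_{k+1}=v_k+O(\kappa^5)$. For $k<k_0$, we have $x_{k+1}=x_0+O(\kappa^5)$. Together with (4.4), this continues the induction and gives (4.3). $\square$

From now on, $d_k$ is the distance from the origin to $[x_k,v_k]$, and $\omega_k=r_k^p/d_k$. The next lemma shows that an inexact iteration resembles the exact one, even if one of the points $T_m$ is far from the origin.

**LEMMA 4.2.** *If $0<d_k\le2\kappa^4$, then*

$$g_k\asymp r_k^p,\qquad d_k-\|x_{k+1}\|\asymp r_k,\qquad\|s_k-\omega_kx_{k+1}\|\lesssim\omega_kr_k.\tag{4.5}$$

*Proof.* We drop the index $k$. Let $z=d\nu$ be the point of the segment closest to the origin. Then $\nabla f(z)=r^p\nu$ and $\langle\nu,y_m-z\rangle\ge0$. Denote

$$B(T)=\langle\nabla f(T)-\nabla f(z),T-z\rangle\ge0.$$

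By (2.5) and (2.6),

$$\sum_m\alpha_m\big[B(T_m)+r^p\langle\nu,y_m-z\rangle\big]+\sigma g^{\frac{p+1}p}\le2r^pg^{\frac1p}.$$

All terms on the left are nonnegative. Using (2.5) once more, we obtain

$$g\lesssim r^p,\qquad\sum_m\alpha_mB(T_m)\lesssim r^{p+1},\qquad\sum_m\alpha_m|\langle\nu,T_m\rangle-d|\lesssim r.\tag{4.6}$$

For a point $T$ with $\|T\|=\rho$ and $\langle\nu,T\rangle=\rho\cos\vartheta$, direct computation gives

$$B(T)=(\varphi'(\rho)-r^p)(\rho-d)+(1-\cos\vartheta)(\varphi'(\rho)d+r^p\rho)+G\theta'(T^{(1)})(T^{(1)}-z^{(1)}).$$

All three terms are nonnegative. The second one gives $0\le\rho-\langle\nu,T\rangle\le B(T)/r^p$. Hence

$$\sum_m\alpha_m\big|\|T_m\|-d\big|\lesssim r.\tag{4.7}$$

If $\rho\ge2d$, then the first term gives $|\varphi'(\rho)-r^p|\le B(T)/d$. If $\rho\le2d$, then $|\varphi'(\rho)-r^p|\lesssim\omega|\rho-d|$. This follows from (3.1) for $\rho\ge d/2$, and from monotonicity for $\rho<d/2$. The third term gives $G|\theta'(T^{(1)})|\le4B(T)$. Thus, for all $T$,

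$$\|\nabla f(T)-\omega T\|\lesssim\omega|\rho-d|+B(T)/d.$$

Averaging over $T_1,T_2$ and using (4.6) and (4.7), we get the last estimate in (4.5).

Since $\langle\nu,x_{k+1}\rangle\le\|x_{k+1}\|\le\sum_m\alpha_m\|T_m\|$, we also have $\|x_{k+1}\|=d+O(r)$. As $r=o(d)$, it follows that $g\ge\|s\|\gtrsim r^p$. Finally, by convexity of $\varphi$ and (2.6),

$$r^p(d-\|x_{k+1}\|)\ge f(z)-f(x_{k+1})\gtrsim r^{p+1}.\qquad\square$$

Tangential errors in the proximal steps could move $x_k$ to a position where the gradient pulls $v_k$ toward the origin. We measure this effect by

$$Z_k=\langle x_k,u_k\rangle,$$

and show that the rotation of the segment outweighs it.

**LEMMA 4.3.** *For every run in Lemma 4.1 and all $k\ge j$, we have*

$$d_k>0,\qquad d_k-d_{k+1}\asymp r_k,\qquad\|v_k\|=1+O(\kappa).\tag{4.8}$$

*Moreover, for $k\ge j+\kappa^{-7}$,*

$$\kappa^{-3}r_k\lesssim-Z_k=o(d_k).\tag{4.9}$$

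*Proof.* By (4.3), $d_j=(1+o(1))\kappa^4$ and $Z_j<0$. Assume that $d_i>0$ and $\frac12\le\|v_i\|\le2$ for $j\le i\le k$, and that $d_i-d_{i+1}\asymp r_i$ for $j\le i<k$. The bound $d_k-d_{k+1}\gtrsim r_k$ follows directly from (4.5). The constant in the opposite bound will depend only on this one, so the constants do not deteriorate during the induction.

1\. *The step of $v_k$.* Let $b_k=a_{k+1}r_k^p$. By (2.4) and (4.5),

$$b_k\asymp r_k\Big[A_j^{1/2}r_k^{\frac{p-1}2}+\sum_{i=j}^k(r_k/r_i)^{\frac{p-1}2}\Big].$$

The first term in brackets is $O(\kappa^{3p-8})$, while $d_k/r_k\gtrsim\kappa^{-7}$. The sum is at most $k-j+1$. Hence (3.4) gives $b_k\lesssim d_k$.

On the other hand, every index with $d_i\le2d_k$ contributes $\gtrsim1$ to the sum. If $d_j\le2d_k$, then there are $k-j+1$ such indices, and $d_k\gtrsim\kappa^4$. Otherwise, their number is $\gtrsim d_k/r_k$ by Lemma 3.1, and $d_k^2/r_k\gtrsim\kappa^{-3}$. Thus,

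$$b_k\lesssim d_k,\qquad b_kd_k\gtrsim r_k\min\{(k-j+1)\kappa^4,\kappa^{-3}\}.\tag{4.10}$$

2\. *The new segment.* By (2.5) and (4.5), the point $x_{k+1}$ is within $O(r_k)$ of $\sum_m\alpha_my_m=v_k-tu_k$, where $t\in[0,1]$. Case (R) is impossible, because $\|x_{k+1}\|<d_k$. Denote $W_k=\langle x_{k+1},v_k-x_{k+1}\rangle$. By (4.5),

$$W_k=t\langle s_k,u_k\rangle/\omega_k+O(r_k).$$

In case (I), this gives $W_k=O(r_k)$. In case (L), it gives $W_k\ge-Cr_k$, and we also have $W_k=Z_k+O(r_k)$. Therefore,

$$-Cr_k\le W_k\le Z_k^++Cr_k,\qquad Z_{k+1}=W_k-(1+o(1))b_kd_k.\tag{4.11}$$

In particular, $Z_{k+1}^-\lesssim r_k+d_k^2$. We have $\|u_{k+1}\|\ge\frac13$ and

$$d_{k+1}^2\ge\|x_{k+1}\|^2-(Z_{k+1}^-)^2/\|u_{k+1}\|^2.$$

So (3.3) gives $\|x_{k+1}\|-d_{k+1}\lesssim r_k^2/d_k+d_k^3\lesssim r_k$. Thus $d_k-d_{k+1}\asymp r_k$, and $d_{k+1}>0$.

3\. *The sign of $Z_k$.* From (4.10) and (4.11), for $j\le i\le k$,

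$$Z_{i+1}\le Z_i^++r_i\big(C-c\min\{(i-j+1)\kappa^4,\kappa^{-3}\}\big).\tag{4.12}$$

With these constants, put $L=\lceil2C/(c\kappa^4)\rceil$. For $i\le j+3L$, we have $d_i=d_j-O(\kappa^7)$, and therefore $r_i=(1+o(1))r_j$.

In each of the first $L$ steps, $Z_i^+$ grows by at most $Cr_j$. After that, the factor of $r_i$ in (4.12) is at most $-C$. So $Z_i^+$ reaches zero within $2L$ further steps and stays there. Consequently,

$$\sum_{i=j}^kZ_i^+\lesssim L^2r_j\lesssim\kappa^3.$$

4\. *The norm of $v_k$.* By (4.5) and (4.10),

$$\langle s_i,v_i\rangle=\omega_i\big(W_i+\|x_{i+1}\|^2+O(r_i)\big),\qquad a_{i+1}\omega_i=b_i/d_i\lesssim1.$$

Hence

$$\big|\|v_{i+1}\|^2-\|v_i\|^2\big|\lesssim Z_i^++r_i+d_i^2.$$

By part 3 and (3.4), these terms sum to $O(\kappa)$. So $\|v_{k+1}\|=1+O(\kappa)$, and the induction is complete.

For $k\ge j+\kappa^{-7}$, we have $Z_{k-1}^+=0$. Thus (4.9) follows from (4.12) and the bound $Z_k^-\lesssim r_{k-1}+d_{k-1}^2$. $\square$

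We are ready to prove the converse of Theorem 2.2.

**THEOREM 4.4.** *Let $p\ge2$ and $H,M,R>0$. Fix the exact method, or the inexact method with some $\beta\in[0,\frac3{3p+2}]$. There is $c_*>0$, depending only on $p$ and $M/H$, with the following property.*

*For any nonincreasing nonnegative sequences satisfying (3.5), there are a convex function $f\in C^{p+1}(\mathbb R^2)$, with a unique minimizer and $M_{p+1}(f)\le M$, and a disc of radius $c_*R$. For every $x_0$ in this disc, we have $R_0\le D_*\le R$, and for every choice of acceptable points,*

$$\delta_k\ge c_*HR^{p+1}\varepsilon_k,\qquad g_k^*\ge c_*HR^p\gamma_k,\qquad k\ge1.\tag{4.13}$$

*Proof.* Take the function (4.1) with the profile of Lemma 3.2. Fix $\kappa$, depending only on $p$ and $M/H$, so small that the preceding lemmas apply and $M_{p+1}(f)\le M/H$.

For $k\ge j$, Lemmas 4.2 and 4.3 give

$$\delta_k\ge\varphi(\|x_{k+1}\|)\gtrsim d_kr_k^p,\qquad g_k^*\gtrsim r_k^p.$$

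Here we used that $g_i\asymp G$ for $i<j$. By (3.6), these values are at least fixed multiples of $\varepsilon_k$ and $\gamma_k$. The same is true for $k<j$, by monotonicity, since $r_j\gtrsim\kappa^{11}$ by (3.3) and $\varepsilon_k,\gamma_k\le1$.

Finally, $f(x_0)\lesssim1$ and $f(x)\gtrsim\kappa^{11p}(\|x\|-\kappa^4)^+$. Hence $D_*\le D$ for some $D$ depending only on $p$ and $\kappa$. We finish by applying (1.2) with $t=R/D$. $\square$

**COROLLARY 4.5.** *Fix one of the two methods. For a nonincreasing sequence $\varepsilon_k\ge0$, the following are equivalent.*

1. *The series $\sum_k(k^p\varepsilon_k)^{2/(p+1)}$ converges.*
2. *Some infinite run in some dimension satisfies $\delta_k\ge c_0\varepsilon_k$ for all $k\ge1$, with $c_0>0$.*
3. *The same holds for a function of two variables with $M_{p+1}(f)<\infty$, for a disc of starting points and all choices of acceptable points.*

*The same equivalence holds for lower bounds $g_k^*\ge c_0\gamma_k$, with the series $\sum_kk^2\gamma_k^{2/p}$.*

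*Proof.* Theorem 4.4 gives $1\Rightarrow3$, the implication $3\Rightarrow2$ is trivial, and Theorem 2.2 gives $2\Rightarrow1$. $\square$

For a given horizon $N$, condition (3.5) holds for

$$\varepsilon_k=N^{-\frac{3p+1}2},\qquad\gamma_k=N^{-\frac{3p}2}\qquad(k\le N),\tag{4.14}$$

with zeros afterwards. Thus the bounds of Theorems 2.1, 3.7, and 3.8 in [14] are attained in the plane, up to constant factors.

## 5. Consequences for the implementations

**5.1. Length of the bisection.** On the function (4.1), the auxiliary search is long at all late iterations.

**THEOREM 5.1.** *For every run of the inexact method in Lemma 4.1 and all $k\ge j+\kappa^{-7}$, the bisection at iteration $k$ makes at least $\frac12\log_2k$ steps.*

*Proof.* We have $\|x_k\|=(1+o(1))d_k$ and $\|u_k\|\asymp1$. Any $T_1\in\mathcal A(x_k)$ equals $x_k+O(r_k)$. By (4.9),

$$\kappa^{-3}\omega_kr_k\lesssim-\langle\nabla f(T_1),u_k\rangle=o(r_k^p).\tag{5.1}$$

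Now let $T\in\mathcal A(x_k+\tau u_k)$ with $\tau\|u_k\|\ge4d_k$. Then $\|T\|-\|x_k\|\gtrsim\tau$. By (2.1) and convexity,

$$\tau\langle\nabla f(T),u_k\rangle\ge\langle\nabla f(T),T-x_k\rangle\ge f(T)-f(x_k)\gtrsim\tau r_k^p.$$

Thus the tests (L) and (R) fail. Moreover, as long as $2^{-i}\|u_k\|\ge4d_k$, the interval after $i$ steps is $[0,2^{-i}]$, and $\alpha_1\ge\frac12$.

Suppose that the test (I) holds at such a step. Then Lemma 4.2 gives $g_k\lesssim r_k^p$, and by (5.1),

$$2^{-i}\kappa^{-3}\omega_kr_k\lesssim r_k^{p+1}=\omega_kr_kd_k.$$

For small $\kappa$, this contradicts $2^{-i}\gtrsim d_k$. So the number of steps exceeds $\log_2\frac{\|u_k\|}{4d_k}$. By (3.4), $(k-j+1)d_k^2\lesssim\kappa$. Since $k\ge2j$, this gives $\frac{\|u_k\|}{4d_k}\ge\sqrt k$. $\square$

**COROLLARY 5.2.** *Let $p\ge2$, $H,M,R>0$, and let $HR^{p+1}/\epsilon$ be large enough. There is a convex function on $\mathbb R^2$ with $M_{p+1}(f)\le M$, and a disc of starting points with $D_*\le R$, for which every run of the inexact method computes at least*

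$$c_*'\Big(\frac{HR^{p+1}}\epsilon\Big)^{\frac2{3p+1}}\ln\frac{HR^{p+1}}\epsilon$$

*acceptable points before reaching $\delta_k\le\epsilon$. Here $c_*'>0$ depends only on $p$ and $M/H$.*

*Proof.* Use (4.14) in Theorem 4.4, with the largest $N$ such that $c_*HR^{p+1}N^{-(3p+1)/2}>\epsilon$. Then sum the bound of Theorem 5.1 over $N/2\le k<N$. $\square$

This matches the upper bound (5.1) in [14]. The implementations in section 5 of [14] take $H$ proportional to the available bound $M$ for $M_{p+1}(f)$, and they evaluate the Hessian at every proximal center. Hence, already on functions of two variables with $D_*\le R$, their worst-case numbers of Hessians for $p=2$ and $p=3$ are of the exact orders

$$\Big(\frac{MR^3}\epsilon\Big)^{2/7}\ln\frac{MR^3}\epsilon\qquad\text{and}\qquad\Big(\frac{MR^4}\epsilon\Big)^{1/5}\ln\frac{MR^4}\epsilon.$$

**5.2. Loss of acceleration.** The slow trajectories do not need an irregular profile.

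**THEOREM 5.3.** *Let $p\ge2$ and $2p+1\le q<3p+1$. Fix one of the two methods and $H,M>0$. There is a convex function on $\mathbb R^2$ with $M_{p+1}(f)\le M$, proportional to $\|x\|^q$ near its minimizer $x^*=0$, such that*

$$\delta_k\asymp k^{-\frac{pq}{q-p-1}}\tag{5.2}$$

*for a disc of starting points and all choices of acceptable points. The constants in (5.2) depend on $p$, $q$, $H$, and $M$.*

*Proof.* Let $\chi$ be a smooth nondecreasing function on $(0,\infty)$, equal to $t^{(q-1)/p}$ for $t\le4$ and constant for $t\ge5$. Put $r(\rho)=\kappa^{11}\chi(\rho/\kappa^4)$. On $(0,4\kappa^4]$, we have

$$\mu(\rho):=\rho^2/r(\rho)=\kappa^{-3}(\rho/\kappa^4)^{2-\frac{q-1}p}.$$

The exponent belongs to $(-1,0]$. Hence $r$ is a profile, with constants depending on $p$ and $q$. Fix a small $\kappa$ in (4.1). By Lemma 4.3, $d_k-d_{k+1}$ is of the order $d_k^{(q-1)/p}$, and $d_{k+1}\ge d_k/2$. So the increments of $d_k^{-(q-p-1)/p}$ lie between two positive constants. Since $\|x_{k+1}\|\asymp d_k$, we get (5.2). $\square$

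Near the origin, the basic proximal-point method satisfies the same recurrence, and therefore it has the same rate (5.2).

For comparison, consider the standard restarting technique (see, e.g., [15]). On the initial level set, $f$ is bounded below by a multiple of $\|x\|^q$. Hence a new run of either method halves a residual $\delta$ in a number of iterations of the order $\delta^{-\frac{2(q-p-1)}{q(3p+1)}}$. With restarts, the residual therefore decreases at least as fast as $k^{-\frac{(3p+1)q}{2(q-p-1)}}$. For $p=3$ and $q=8$, the objective is a polynomial near its minimizer, and the two rates are $k^{-6}$ and $k^{-10}$.

## 6. Appendix

Here we prove the two lemmas of section 3.

*Proof of Lemma 3.1.* For $j\le i<k$, by (3.2) and monotonicity of $\mu$,

$$1\lesssim\frac{d_i-d_{i+1}}{r_i}\lesssim\mu(d_k)\Big(\frac1{d_{i+1}}-\frac1{d_i}\Big),\qquad d_i^2\lesssim\mu(d_i)(d_i-d_{i+1})\le\int_{d_{i+1}}^{d_i}\mu.$$

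We sum these inequalities, together with $r_i\lesssim d_i-d_{i+1}$. Since $\mu(d_k)/d_k\asymp d_k/r_k\gtrsim1$, $r_k\lesssim\kappa^{11}$, and $d_k^2\lesssim\kappa^8$, we get (3.4).

Under the additional assumptions, $d_{i+1}=(1-o(1))d_i$. So the first term not exceeding $2d_k$ is at least $\frac32d_k$. All subsequent decrements are $O(r_k)$ by (3.3), which proves the last claim. $\square$

*Proof of Lemma 3.2.* For $N=1,2,4,\dots$, put

$$\rho_N=\kappa^4\max\big\{(N^p\varepsilon_N)^{\frac1{p+1}},\ N\gamma_N^{\frac1p}\big\}.$$

Comparing with the terms $N/2<k\le N$ in (3.5), we get $\sum_NN\rho_N^2\lesssim\kappa^8$. Define

$$\mu(\rho)=\frac{\kappa^5}{(\rho+\kappa^4)^2}+\sum_N\frac{N\rho_N^3}{(\rho+\rho_N)^2},\qquad\frac1{r(\rho)}=\frac{\mu(\rho)}{\rho^2}+\kappa^{-11}.$$

Then $\int_0^\infty\mu=\kappa+\sum_NN\rho_N^2\lesssim\kappa$. On $(0,4\kappa^4]$, we have $\mu\gtrsim\kappa^{-3}$ and $\mu(\rho)/\rho^2\gtrsim\kappa^{-11}$. This proves (3.2).

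Every term $\psi$ of the series for $1/r$ is nonnegative and nonincreasing, and it satisfies $\rho^l|\psi^{(l)}|\lesssim\psi$ for $l\le p$. Hence the same bounds hold for $1/r$, and (3.1) follows by the chain rule. Thus $r$ is a profile.

If $d_j\le2d_k$, then $d_k\gtrsim\kappa^4$, and $r_k\gtrsim\kappa^{11}$ by (3.3). This gives (3.6), since $\varepsilon_k,\gamma_k\le1$.

Otherwise, Lemma 3.1 gives $d_k/r_k\lesssim k$. Choose $N$ with $N\le k<2N$. Then

$$\frac{N\rho_N^3}{d_k(d_k+\rho_N)^2}\le\frac{\mu(d_k)}{d_k}\lesssim N.$$

Hence $d_k\gtrsim\rho_N$ and $r_k\gtrsim d_k/N\gtrsim\rho_N/N$. Therefore, $d_kr_k^p\gtrsim\kappa^{4(p+1)}\varepsilon_N$ and $r_k^p\gtrsim\kappa^{4p}\gamma_N$. Since both sequences are nonincreasing, (3.6) follows. $\square$
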